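\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Av}{\overline{\mathbb{E}}}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Hierarchical Federated Pruning Without Coverage:\\
The Tight Error Floor of Update-Magnitude Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical federated learning (HFL) with adaptive pruning, each device trains and uploads only the weights with the largest update magnitudes. The convergence theorem of Liu, Wang, Deng, and Nallanathan for this method needs coverage: every weight must be kept by some device in every round. The pruning rule does not provide coverage, and without it their bound is infinite. We remove this condition and determine the worst-case error floor of the unchanged algorithm. With $N$ devices per edge server, pruning ratio $\rho$, smoothness $L$, squared pruning error $\rho D^2$, and gradient variance $\sigma^2>0$, the floor of the squared gradient norm equals, up to absolute constants,
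\[
\frac{\beta^2+\beta\sigma+\rho\sigma^2}{1-\rho},
\qquad \beta^2=L^2D^2\rho(1+N\rho).
\]
The upper bound holds in finite time, allows unequal and time-varying ratios, does not depend on the model size, and needs no bound on the gradients. The lower bound shows that the floor grows like $\sqrt\rho$ under light pruning and that it increases with the number of devices. We also prove that averaging the scores over time and changing the normalization at the edge lowers the floor to $L^2D^2\rho/(1-\rho)$, with a sharp constant.
\end{abstract}

\section{Introduction}
Federated learning (FL) trains a shared model on data that remain on the devices \cite{fedavg}. In hierarchical FL (HFL), edge servers aggregate local models often and a cloud server aggregates edge models occasionally \cite{hfl}. The devices must still update a large model and send it over a wireless link. Model pruning reduces both costs.

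Liu, Wang, Deng, and Nallanathan \cite{liu} proposed HFL with adaptive pruning. Each device scores a weight by the size of its update and discards the lowest-scoring fraction. The edge server averages each weight over the devices that kept it. Their main result \cite[Theorem~1]{liu} bounds the average squared gradient norm. Its non-vanishing term, the \emph{error floor}, is proportional to the sum of the pruning ratios divided by $\Gamma^*$, the least number of local models in which a weight occurs.

However, the pruning rule works against the condition $\Gamma^*\ge1$. Devices with identically distributed data tend to agree on which weights are unimportant. With exact gradients their masks are nested, so $\Gamma^*=0$ as soon as every device prunes something. The theorem then gives no information. The single-server bounds in \cite{zhou,gmr} require coverage as well.

In this paper, we use the way the masks are chosen in place of coverage. A weight that every device discards should have a small gradient. The difficulty is that the scores are noisy, so the masks are random and differ across devices. Moreover, a weight kept by one device receives that device's pruning error without any averaging. Our contributions are the following.
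\begin{itemize}
\item We bound the full gradient of the global model for the algorithm of \cite{liu} with no coverage condition (Theorem~\ref{th:upper}). The bounded-gradient assumption of \cite{liu} is dropped. When coverage does hold, the floor is smaller than that of \cite{liu} by a factor of the order of the model size.
\item We prove a matching lower bound on the floor for equal pruning ratios (Theorem~\ref{th:lower}). It holds for every ratio, every positive noise level, every network size, and all aggregation periods. In particular, the linear dependence on the ratios found in \cite{liu} fails without coverage.
\item We show that two small changes remove both the noise and the number of devices from the floor, and we find the exact constant of what remains (Theorem~\ref{th:fix}). For the modified algorithm, this justifies the resource allocation objective of \cite{liu}.
\end{itemize}

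Section~II reviews earlier work and Section~III describes the system. Section~IV states the upper and lower bounds. Section~V treats the modified algorithm and resource allocation, and Section~VI concludes. The proofs are in the appendices. The paper is theoretical and reports no simulations.

\section{Related Works}
We discuss masked training on one machine, pruning in FL, and hierarchical networks in turn.

\subsection{Neural Network Pruning}
In \cite{dpf}, gradients were evaluated at a pruned model, and a floor proportional to the pruning error was derived. General biased gradients were analyzed in \cite{biased}. The closest single-machine analysis is \cite{masked}. It controls the full gradient through its ratio to the masked gradient, and it observes that keeping the largest entries of the \emph{exact} gradient bounds this ratio. We start from the same observation. However, \cite{masked} requires the gradients before and after pruning to be aligned, and it does not quantify the effect of ranking noisy gradients. The contraction property of top-$k$ selection is standard \cite{memory}. It is also known that unbiased noise can defeat a nonlinear compression rule \cite{ef}.

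\subsection{Efficient Federated Learning}
For arbitrary masks and one server, Zhou \emph{et al.} \cite{zhou} obtained a floor equal to $N/\Gamma^*$ times a pruning error. Ma \emph{et al.} \cite{gmr} refined the coverage factor by grouping devices. Both assume bounded gradients and $\Gamma^*\ge1$. The guarantee for PruneFL \cite{prunefl} concerns the gradient on the weights that remain. In \cite{amp}, historical gradients stand in for the pruned regions. In \cite{cahfp}, the server fills the missing entries from its current model, and the pruning term of the bound carries a factor inverse in the step size. Running averages of importance scores were used in \cite{momentum,fisher}. Section~V borrows these last two mechanisms.

\subsection{Hierarchical Networks and Resource Allocation}
Hierarchical stochastic gradient descent (SGD) without pruning was analyzed in \cite{hsgd}, and our treatment of model drift is of the usual kind found there. Pervej \emph{et al.} \cite{pervej} optimized pruning and wireless resources in a multi-tier network. Their stationarity measure is an average of \emph{masked} gradients, so it does not see a weight that every device discards. We know of no earlier matching bounds on the full gradient for masks chosen from noisy update magnitudes.

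\section{System Model}
There are $K$ edge servers, each serving $N$ devices, and one cloud server. As in the analysis of \cite{liu}, the data are independent and identically distributed (IID), so all devices have the same expected loss $F$. The model has $W$ prunable weights and $W_0\ge0$ protected weights that are never pruned. In \cite{liu}, these are the fully-connected and the convolutional weights, respectively. For a set $S$ of indices, $\bm v_S$ is the vector $\bm v$ with the entries outside $S$ set to zero.

\subsection{Model Pruning}
The importance of weight $j$ in \cite[Eq.~(2)]{liu} is $|w_j-\hat w_j|$, where $\hat{\bm w}$ is the model after an update. We take this update to be a trial step $\hat{\bm w}=\bm w-\eta\bm y$, where $\bm y$ is a stochastic gradient at the received model $\bm w$. A device with pruning ratio $\rho$ keeps
\begin{equation}\label{eq:rule}
S=\{\text{protected weights}\}\cup
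\{\text{the $(1-\rho)W$ prunable weights with the largest }|y_j|\}.
\end{equation}
Here $\rho W$ is an integer and ties are broken by index. The trial gradient is used only for ranking. Scores computed in other ways, for example from an earlier update, are covered by Theorem~\ref{th:upper}(c).

\subsection{Learning Process in HFL}
There are $Q$ global rounds of $E$ edge rounds each. Edge rounds are numbered $r=0,\dots,QE-1$, and $\bm w_k^r$ is the model of edge server $k$ at the start of round $r$. The global models are $\bm w_G^q$, and $\bm w_G^0$ is deterministic. We call the following procedure from \cite{liu} \textbf{Algorithm~1}.

\subsubsection{Edge Aggregation}
Fix an edge server $k$ and a round $r$, and write $\bm w=\bm w_k^r$.

\emph{Step 1. Pruning.} Device $n$ receives $\bm w$ and forms its mask $S_n$ by \eqref{eq:rule} with ratio $\rho_{k,n}^r$.

\emph{Step 2. Local Model Updating.} Starting from $\bm w_{n,0}=\bm w_{S_n}$, it computes
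\begin{equation}\label{eq:local}
\bm w_{n,t+1}=\bm w_{n,t}-\eta\big(\nabla F(\bm w_{n,t})+\bm\xi_{n,t}\big)_{S_n},
\qquad t=0,\dots,T-1,
\end{equation}
where $\bm\xi_{n,t}$ is the gradient noise.

\emph{Step 3. Aggregation.} Let $\Gamma_j$ be the number of devices with $j\in S_n$. The new edge model is
\begin{equation}\label{eq:agg}
w_j^+=w_j+\sum_{n=1}^N a_{nj}\big((\bm w_{n,T})_j-w_j\big),\qquad
a_{nj}=\begin{cases}1/\Gamma_j,&j\in S_n,\\0,&j\notin S_n.\end{cases}
\end{equation}
For $\Gamma_j\ge1$ this is \cite[Eq.~(12)]{liu}. A weight that no device keeps is left unchanged.

\subsubsection{Cloud Aggregation}
Global round $q$ starts from $\bm w_k^{qE}=\bm w_G^q$ for all $k$. After $E$ edge rounds, $\bm w_G^{q+1}$ is the mean of the $K$ edge models.

\subsection{Pruning Ratios}
The ratios are set by latency and bandwidth constraints. We condition on the channels and treat the ratios as a deterministic schedule. Let $\bar\rho$ be the mean of all $\rho_{k,n}^r$, and define
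\begin{equation}
\rho_+=\max_{k,r}\frac1N\sum_n\rho_{k,n}^r,\qquad
\rho_-=\max_{k,r}\min_n\rho_{k,n}^r.
\end{equation}
Then $\rho_-\le\rho_+$, and we assume $\rho_+<1$. If all ratios equal $\rho$, so do $\bar\rho$, $\rho_+$, and $\rho_-$.

\section{Convergence Analysis and Error Floor}
We first bound the convergence measure
\[
\G=\frac1Q\sum_{q=0}^{Q-1}\Ex\|\nabla F(\bm w_G^q)\|^2
\]
and then show that the floor in the bound is attained.

\subsection{Convergence Analysis}
\begin{assumption}[Smoothness]\label{as:smooth}
$\nabla F$ is $L$-Lipschitz, and $\Delta=F(\bm w_G^0)-\inf F<\infty$.
\end{assumption}

\begin{assumption}[Pruning-induced Noise]\label{as:prune}
For all $k,n,r$, the mask satisfies $\Ex\|\bm w_k^r-(\bm w_k^r)_{S_n}\|^2\le\rho_{k,n}^rD^2$.
\end{assumption}

\begin{assumption}[Gradient Noise]\label{as:noise}
Every stochastic gradient uses a fresh independent sample. At every query point it is unbiased, and its mean squared error is at most $\sigma^2$.
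\end{assumption}

These are the assumptions of \cite{liu} without the bound on the gradients. Let $\Gamma^*\ge0$ be the largest integer such that, almost surely, $\Gamma_j\ge\Gamma^*$ for all weights, edge servers, and rounds. Put
\begin{equation}
\gamma=\max\{\Gamma^*,1\},\qquad \kappa=\frac N\gamma,\qquad
\delta^2=L^2D^2\bar\rho,\qquad \beta^2=\delta^2(1+N\rho_+),
\end{equation}
and
\begin{equation}\label{eq:eps}
\varepsilon=\frac{\Delta}{\eta QET}+\frac{L\eta\sigma^2\kappa}{K\gamma}
+10L^2\eta^2\sigma^2T\kappa\Big(4+\frac{E\kappa}{\gamma}\Big).
\end{equation}
For $\eta\propto Q^{-1/2}$ we have $\varepsilon=O(Q^{-1/2})$.

\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:smooth}--\ref{as:noise} hold and let $L\eta TE\kappa\le1/100$.

(a) Algorithm~1 satisfies, even when $\Gamma^*=0$,
\begin{equation}\label{eq:main}
\G\le750\,\frac{\beta^2+\beta\sigma+\rho_-\sigma^2+\varepsilon+\sigma\sqrt\varepsilon}{1-\rho_-}.
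\end{equation}

(b) If \eqref{eq:rule} is replaced by any rule that fixes the masks before Step~2, and $\Gamma^*\ge1$, then
\[
\G\le3\kappa\delta^2+5\varepsilon.
\]

(c) Suppose that \eqref{eq:rule} is applied to arbitrary score vectors $\bm y$ available before Step~2. Let $\omega^2$ be the mean over $k,r$ of $\Ex\|\bm y-\nabla F(\bm w_k^r)\|^2$ for a device with the smallest ratio. Then
\[
\G\le\frac{6\kappa\delta^2+10\omega^2+7\varepsilon}{1-\rho_-}.
\]
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:upper}.

\begin{remark}
Part (a) is the main statement, since the bound of \cite{liu} is infinite at $\Gamma^*=0$. If $\rho_->0$, then $\sigma\sqrt\varepsilon\le(\rho_-\sigma^2+\varepsilon/\rho_-)/2$. Hence a constant multiple of the floor is approached at the rate $Q^{-1/2}$.
\end{remark}

\begin{remark}
Part (b) treats the setting of \cite[Theorem~1]{liu}, under the stated step-size condition. That theorem divides $\G$ by the number of weights. In our normalization, the last display of its proof gives the floor $2(W_0+W)\kappa\delta^2$, compared with $3\kappa\delta^2$ here. Part (b) is a hierarchical counterpart of \cite[Theorem~1]{zhou} without bounded gradients. For the rule \eqref{eq:rule}, part (a) also improves the factor $N/\Gamma^*$ common to these results. If $\Gamma^*=1$, $\sigma\le\beta$, and all ratios equal $\rho\le1/2$, the factor $N$ becomes $O(1+N\rho)$.
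\end{remark}

\subsection{Matching Lower Bound}
When all ratios equal $\rho$, the floor in \eqref{eq:main} is $750\,\Phi$, where
\begin{equation}\label{eq:phi}
\Phi=\frac{\beta^2+\beta\sigma+\rho\sigma^2}{1-\rho},\qquad
\beta^2=L^2D^2\rho(1+N\rho).
\end{equation}

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. Fix $K,N,E,T\ge1$ and $L,D,\sigma>0$, and let all ratios equal a rational $\rho\in(0,1)$. There are a model size, a bounded loss $F$, an initial model, and a bounded stochastic gradient oracle common to all devices, which satisfy Assumptions \ref{as:smooth} and \ref{as:noise} and for which the following holds. For all step sizes $\eta=\eta_Q>0$ with $\eta_Q\log Q\to0$, Algorithm~1 satisfies Assumption~\ref{as:prune} for all large $Q$, and
\[
\liminf_{Q\to\infty}\ \min_{0\le q<Q}\Ex\|\nabla F(\bm w_G^q)\|^2\ge c\,\Phi.
\]
\end{theorem}
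\emph{Proof:} See Appendix~\ref{app:lower}.

Thus, for $\eta\propto Q^{-p}$ with any $p\in(0,1)$, the worst-case value of $\limsup_{Q\to\infty}\G$ lies between $c\,\Phi$ and $750\,\Phi$. Restoring the bounded-gradient assumption, with an unrestricted bound, would not lower it.

\begin{remark}
For fixed $N,L,D,\sigma$ and $\rho\to0$, we have $\Phi\sim LD\sigma\sqrt\rho$. Therefore no bound that is linear in the ratios holds without coverage. The cause is a weight with a large mean gradient that shows up in only a few mini-batches. The construction for this term uses the fact that Assumption~\ref{as:prune} holds in expectation, as it does in \cite{liu}.
\end{remark}

\begin{remark}
For fixed $\rho$, the floor grows linearly in $N$, however small $\sigma>0$ is. Devices with nearly equal scores keep slightly different weights, and \eqref{eq:agg} applies their pruning errors to these weights at full strength. In the construction, the model keeps moving, and these errors undo the progress made on the shared weights. The masks there are determined by strict inequalities, so the tie-breaking rule plays no role.
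\end{remark}

\section{Improved Pruning and Wireless Resource Allocation}
The lower bound points to two causes of error: the noise in a single score, and the division by $\Gamma_j$. This section removes both.

\subsection{Averaged Scores and Uniform Normalization}
\textbf{Algorithm~2} differs from Algorithm~1 in two places. First, each device maintains an average of its trial gradients,
\begin{equation}\label{eq:ema}
\bm u^0=\bm y^0,\qquad \bm u^r=(1-\alpha)\bm u^{r-1}+\alpha\bm y^r,
\end{equation}
and uses $\bm u^r$ in place of $\bm y$ in \eqref{eq:rule}. Second, the edge server uses $a_{nj}=\one\{j\in S_n\}/N$ in \eqref{eq:agg}. Each device stores one more vector. The numbers of gradient evaluations and uploaded weights do not change.

\begin{theorem}\label{th:fix}
Let Assumptions \ref{as:smooth}--\ref{as:noise} hold. Fix $\vartheta\in(0,1)$, and set $\eta=1/(LT\sqrt Q)$ and $\alpha=1/(\vartheta\sqrt Q)$. For $Q\ge\max\{10^4E^2,\vartheta^{-2}\}$, Algorithm~2 satisfies
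\begin{equation}\label{eq:fix}
\sqrt{(1-\rho_+)\,\G}\le(1+5\vartheta)LD\sqrt{\bar\rho}+O(Q^{-1/4}),
\end{equation}
where the hidden constant depends only on $L,D,\sigma,\Delta,E,T,\vartheta$. Conversely, let all ratios equal a rational $\rho\in(0,1)$. For every $c'<1$ there is an instance satisfying the assumptions on which Algorithm~2 has $\G\ge c'L^2D^2\rho/(1-\rho)$ for all $\eta$, $\alpha$, and $Q$.
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:fix}.

Since $\vartheta$ is arbitrary, the worst-case floor of Algorithm~2 under the best tuning is exactly $L^2D^2\rho/(1-\rho)$.

\subsection{Pruning Ratio and Wireless Resource Allocation}
The allocation problem \cite[Eqs.~(25)--(29)]{liu} minimizes the sum of the pruning ratios under latency and bandwidth constraints. It treats $\Gamma^*$ as a positive constant, although $\Gamma^*$ depends on the ratios. Theorem~\ref{th:fix} supports the same objective without this step. The floor $L^2D^2\bar\rho/(1-\rho_+)$ in \eqref{eq:fix} is nondecreasing in each sum $\sum_n\rho_{k,n}^r$, and the constraints separate over edge servers and rounds. Any allocation that minimizes each sum therefore minimizes this bound. For Algorithm~1, the bound \eqref{eq:main} depends also on $\rho_-$, so it rewards having one lightly pruned device at each edge server.

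\section{Conclusions}
We proved that HFL with update-magnitude pruning reaches a neighborhood of stationarity without any coverage condition, and that its worst-case floor for equal ratios is \eqref{eq:phi} up to absolute constants. Averaged scores and uniform normalization reduce the floor to $L^2D^2\rho/(1-\rho)$.

We do not claim that the vanishing terms are optimal, or that \eqref{eq:main} is tight for every profile of unequal ratios. The lower bounds concern the two algorithms studied here. They do not apply to methods that also use the trial gradient in the update, such as error feedback \cite{memory}. Theorem~\ref{th:lower} uses a large model and noise whose law depends on the query point, as the assumptions permit. More regular noise and non-IID data remain to be studied.

\appendices
\section{Proof of Theorem \ref{th:upper}}\label{app:upper}
For a quantity attached to an edge server $k$ and a round $r$, let $\Av$ denote its expectation averaged over all $(k,r)$. Then $\rms{\bm v}=(\Av\|\bm v\|^2)^{1/2}$ obeys the triangle and Cauchy--Schwarz inequalities. All second moments below are finite, by induction over the steps, because $\nabla F$ grows at most linearly. Write $\bm g=\nabla F(\bm w_k^r)$ and define
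\[
X=\sum_{n,j}a_{nj}g_j^2,\qquad Z=N\sum_{n,j}a_{nj}^2g_j^2,\qquad
x^2=\Av X,\qquad z^2=\Av Z.
\]
Here $X$ measures the progress of a round and $Z$ its exposure to pruning errors. We also use
\begin{gather*}
\theta=L\eta T,\qquad \lambda=\theta E\kappa,\qquad
v^2=\frac{\kappa\sigma^2}{\gamma T},\qquad
\varepsilon_0=\frac{\Delta}{\eta QET}+\frac{\theta v^2}{K},\\
s_1=2\theta\sigma\sqrt{\kappa/T},\qquad s_2=\theta v\sqrt{E\kappa},\qquad
s=s_1+s_2,\qquad H=1.02(x+\delta)+s_1 .
\end{gather*}
By \eqref{eq:eps} and $s^2\le2s_1^2+2s_2^2$, we have $\varepsilon_0+5s^2\le\varepsilon$.

The first lemma is a descent estimate that applies to both algorithms.

\begin{lemma}\label{lem:descent}
Let Assumptions \ref{as:smooth}--\ref{as:noise} hold. Let $\gamma\in[1,N]$ be any number, $\kappa=N/\gamma$, and $\lambda\le1/100$. Suppose that the masks and the coefficients in \eqref{eq:agg} are fixed before Step~2. Suppose also that $a_{nj}=0$ for $j\notin S_n$, that $1/N\le a_{nj}\le1/\gamma$ for $j\in S_n$, and that $\sum_na_{nj}\le1$. Then
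\begin{align}
x^2&\le\delta z+\varepsilon_0+6.2\lambda(x+\delta)^2+1.02s(x+\delta)+s^2/3,\label{eq:A}\\
3x^2&\le4\delta z+\delta^2+4\varepsilon,\label{eq:B}\\
x^2&\le2.5\kappa\delta^2+2\varepsilon,\label{eq:C}\\
\G&\le1.13\big(\rms{\bm g}^2+\delta^2/10+2\varepsilon\big).\label{eq:D}
\end{align}
\end{lemma}

\begin{proof}
For vectors $\bm v_1,\dots,\bm v_N$, let $\mathcal A(\bm v_n)$ be the vector with entries $\sum_na_{nj}v_{nj}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:op}
\|\mathcal A(\bm v_n)\|^2\le\sum_{n,j}a_{nj}v_{nj}^2\le\frac\kappa N\sum_n\|\bm v_n\|^2,
\qquad
\langle\bm g,\mathcal A(\bm v_n)\rangle^2\le\frac ZN\sum_n\|\bm v_n\|^2 .
\end{equation}
Moreover, $Z\le\kappa X$ and $\frac1N\sum_n\|\bm g_{S_n}\|^2\le X\le\|\bm g\|^2$. Define the pruning error and the local drift by
\[
\bm b_n=\nabla F(\bm w_{n,0})-\bm g,\qquad
\bm c_n=\frac1T\sum_{t<T}\big(\nabla F(\bm w_{n,t})-\nabla F(\bm w_{n,0})\big).
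\]
Then \eqref{eq:agg} reads $\bm w^+=\bm w-\eta T(\bm h+\bm\nu)$, where
\[
\bm h=\mathcal A(\bm g+\bm b_n+\bm c_n),\qquad
\bm\nu=\mathcal A\Big(\frac1T\sum_{t<T}\bm\xi_{n,t}\Big).
\]
Assumptions \ref{as:smooth} and \ref{as:prune} give $\Av\frac1N\sum_n\|\bm b_n\|^2\le\delta^2$. Given the past and the masks, $\bm\nu$ is a sum of $NT$ martingale differences, each with second moment at most $\sigma^2/(\gamma T)^2$. Hence $\Ex\|\bm\nu\|^2\le v^2$, and the vectors $\bm\nu$ of different pairs $(k,r)$ are uncorrelated.

\emph{Local drift.} Write $|\cdot|_2=(\Ex\|\cdot\|^2)^{1/2}$ and $d_n=\max_{t\le T}|\bm w_{n,t}-\bm w_{n,0}|_2$. Summing \eqref{eq:local} gives
\[
d_n\le\eta T\big(|\bm g_{S_n}|_2+|\bm b_n|_2+Ld_n\big)+\eta\sigma\sqrt T.
\]
Since $\theta\le1/2$, we obtain $|\bm c_n|_2\le Ld_n\le2\theta(|\bm g_{S_n}|_2+|\bm b_n|_2+\sigma/\sqrt T)$. Therefore
\[
\Big(\Av\frac\kappa N\sum_n\|\bm c_n\|^2\Big)^{1/2}\le2\lambda(x+\delta)+s_1.
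\]
Now use \eqref{eq:op}, $\|\mathcal A(\bm g)\|^2\le X$, and $\langle\bm g,\mathcal A(\bm g)\rangle=X$. This yields
\begin{equation}\label{eq:h}
\rms{\bm h}\le\sqrt\kappa\,H,\qquad
\Av\langle\bm g,\bm h\rangle\ge x^2-\delta z-x\big(2\lambda(x+\delta)+s_1\big).
\end{equation}

\emph{Edge drift.} Let $q=\lfloor r/E\rfloor$ and $\bm G=\nabla F(\bm w_G^q)$, so that $\G=\rms{\bm G}^2$. The difference $\bm w_k^r-\bm w_G^q$ is a sum of fewer than $E$ updates from global round $q$. Hence
\begin{equation}\label{eq:edge}
\rms{\bm g-\bm G}\le L\,\rms{\bm w_k^r-\bm w_G^q}
\le\theta\big(E\rms{\bm h}+\sqrt E\,v\big)\le\frac{\lambda H+s_2}{\sqrt\kappa}.
\end{equation}

\emph{Descent.} We have $\bm w_G^{q+1}-\bm w_G^q=-\eta TE(\bar{\bm h}+\bar{\bm\nu})$, where the bars denote means over the $KE$ pairs $(k,r)$ of the global round. Also $\Ex\langle\bm G,\bar{\bm\nu}\rangle=0$ and $\Ex\|\bar{\bm\nu}\|^2\le v^2/(KE)$. Smoothness gives
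\[
\eta TE\,\Ex\langle\bm G,\bar{\bm h}\rangle\le
\Ex\big[F(\bm w_G^q)-F(\bm w_G^{q+1})\big]
+L(\eta TE)^2\Big(\Ex\|\bar{\bm h}\|^2+\frac{v^2}{KE}\Big).
\]
Summing over $q$, we get $\Av\langle\bm G,\bm h\rangle\le\varepsilon_0+\lambda H^2$. By \eqref{eq:h} and \eqref{eq:edge},
\[
\Av\langle\bm g,\bm h\rangle\le\varepsilon_0+2\lambda H^2+s_2H.
\]
Combine this with the lower bound in \eqref{eq:h}. The estimates $H^2\le2.1(x+\delta)^2+2s_1^2$ and $4\lambda s_1^2+s_1s_2\le s^2/3$ then give \eqref{eq:A}.

Next, $1.02s(x+\delta)\le0.063(x+\delta)^2+4.2s^2$. So \eqref{eq:A} implies $x^2\le\delta z+(x+\delta)^2/8+\varepsilon$, and \eqref{eq:B} follows. Since $4\delta z\le4\sqrt\kappa\,\delta x\le x^2+4\kappa\delta^2$, we obtain \eqref{eq:C}. Finally, \eqref{eq:edge} and $x\le\rms{\bm g}$ give
\[
\sqrt\G\le1.0102\,\rms{\bm g}+0.0102\,\delta+\sqrt{\varepsilon/5}.
\]
Cauchy--Schwarz yields \eqref{eq:D}, because $1.0102^2+10\cdot0.0102^2+0.1<1.13$.
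\end{proof}

The next lemma relates the full gradient to the part kept by one device.

\begin{lemma}\label{lem:one}
Let $S$ be obtained from $\bm y$ by \eqref{eq:rule}, and let $\bm g$ be any vector. Then
\begin{equation}\label{eq:path}
\sqrt{1-\rho}\,\|\bm g\|\le\|\bm g_S\|+2\|\bm y-\bm g\|.
\end{equation}
If $\bm y$ is random with $\Ex\bm y=\bm g$ and $\Ex\|\bm y-\bm g\|^2\le\sigma^2$, and $P=\Ex\|\bm g_S\|^2$, then
\begin{equation}\label{eq:one}
(1-\rho)\|\bm g\|^2\le P+2\sigma\sqrt P+\rho\sigma^2.
\end{equation}
\end{lemma}

\begin{proof}
The rule gives $\|\bm y_S\|^2\ge(1-\rho)\|\bm y\|^2$, and two triangle inequalities give \eqref{eq:path}. For \eqref{eq:one}, let $\tilde\sigma^2=\Ex\|\bm y-\bm g\|^2$. Then
\[
(1-\rho)(\|\bm g\|^2+\tilde\sigma^2)\le\Ex\|\bm y_S\|^2\le(\sqrt P+\tilde\sigma)^2.
\]
Rearrange and use $\tilde\sigma\le\sigma$.
\end{proof}

Lemmas \ref{lem:descent} and \ref{lem:one} alone would prove \eqref{eq:main} with $N\delta^2$ in place of $\beta^2$. The sharp dependence on $N$ comes from the following lemma. Its idea is that a weight whose gradient is well above the selection threshold can be selected rarely only if its noise is large.

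\begin{lemma}\label{lem:many}
Consider one edge round of Algorithm~1, and take all expectations conditionally on the past. Let $\hat X=\Ex X$. Then
\begin{equation}\label{eq:Z}
\Ex Z\le32(1+N\rho_+)\big(\sqrt{\hat X}+\sigma\big)^2.
\end{equation}
If $\rho_+\le1/4$, then also
\begin{equation}\label{eq:full}
\|\bm g\|^2\le10\hat X+8\sigma\sqrt{\hat X/N}+32\rho_-\sigma^2.
\end{equation}
\end{lemma}

\begin{proof}
If $\rho_+>1/4$, then \eqref{eq:Z} follows from $Z\le NX$. Assume $\rho_+\le1/4$. Put $\pi_j=\Pr(\Gamma_j\ge1)$. Then $\hat X=\sum_j\pi_jg_j^2\ge\Ex\|\bm g_{S_n}\|^2$ for every $n$.

Let $I$ consist of the $\lceil N/2\rceil$ devices with the smallest ratios. Their mean ratio is at most $\rho_+$, and each of their ratios is at most $2\rho_+\le1/2$. Let $p_{nj}=\Pr(j\in S_n)$, and let $\sigma_{nj}^2$ be the variance of entry $j$ of the trial gradient $\bm y_n$. Let $p_j$ and $\sigma_j^2$ be their means over $n\in I$. With $\mu_j=\Ex\Gamma_j$, we have
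\[
\sum_j\sigma_j^2\le\sigma^2,\qquad p_j\le\pi_j,\qquad \mu_j\ge Np_j/2.
\]

\emph{A bound on rarely selected weights.} For $n\in I$, let $\tau_n$ be the smallest $|y_{nj}|$ among the prunable weights that device $n$ keeps. There are at least $W/2$ such weights, so $\tau_n^2\le2\|(\bm y_n)_{S_n}\|^2/W$. Hence
\[
\Ex\tau_n\le\bar\tau:=\sqrt{2/W}\,\big(\sqrt{\hat X}+\sigma\big).
\]
If $j\notin S_n$, then $|y_{nj}|\le\tau_n$. Unbiasedness gives
\[
(1-p_{nj})g_j=\Ex\big[y_{nj}\one\{j\notin S_n\}\big]+\Ex\big[(y_{nj}-g_j)\one\{j\in S_n\}\big].
\]
Thus $(1-p_{nj})|g_j|\le\bar\tau+\sigma_{nj}\sqrt{p_{nj}}$. Averaging over $I$ and applying Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:rare}
|g_j|\le2\bar\tau+2\sigma_j\sqrt{p_j}\qquad\text{whenever }p_j<1/2.
\end{equation}

\emph{Proof of \eqref{eq:Z}.} We have $\Ex Z=\sum_jm_jg_j^2$, where $m_j=N\,\Ex[\Gamma_j^{-1};\Gamma_j\ge1]\le N$. The masks are independent, so
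\[
\Ex\frac1{1+\Gamma_j}=\int_0^1\Ex\, t^{\Gamma_j}\,dt\le\int_0^1e^{-\mu_j(1-t)}\,dt\le\frac1{\mu_j}.
\]
Since $1/\Gamma\le2/(1+\Gamma)$ for $\Gamma\ge1$, it follows that $m_jp_j\le4$. If $p_j\ge1/2$, then $m_j\le8\le16\pi_j$, and these weights contribute at most $16\hat X$. Because $\sum_j(1-p_j)\le\rho_+W$, at most $2\rho_+W$ weights have $p_j<1/2$. For each of them, \eqref{eq:rare} gives $m_jg_j^2\le8N\bar\tau^2+32\sigma_j^2$. Therefore
\[
\Ex Z\le16\hat X+32N\rho_+\big(\sqrt{\hat X}+\sigma\big)^2+32\sigma^2,
\]
which implies \eqref{eq:Z}.

\emph{Proof of \eqref{eq:full}.} The weights with $\pi_j\ge1/2$ contribute at most $2\hat X$ to $\|\bm g\|^2$. At most $\rho_-W$ weights are kept by no device, so $\sum_j(1-\pi_j)\le\rho_-W$. Hence at most $2\rho_-W$ weights have $\pi_j<1/2$. For such a weight, $1-\pi_j\le e^{-\mu_j}$ gives $\mu_j\le2\pi_j$, and so $p_j\le4\pi_j/N$. Also $p_j\le\pi_j<1/2$, so \eqref{eq:rare} applies. Multiply it by $|g_j|$ and use $2\bar\tau|g_j|\le g_j^2/2+2\bar\tau^2$ to get
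\[
g_j^2\le4\bar\tau^2+8\sigma_j|g_j|\sqrt{\pi_j/N}.
\]
By Cauchy--Schwarz, the sum over these weights is at most $16\rho_-(\sqrt{\hat X}+\sigma)^2+8\sigma\sqrt{\hat X/N}$. Since $\rho_-\le1/4$, the first term is at most $8\hat X+32\rho_-\sigma^2$.
\end{proof}

\textbf{Proof of the theorem.} The coefficients in \eqref{eq:agg} satisfy the conditions of Lemma~\ref{lem:descent} with $\gamma=\max\{\Gamma^*,1\}$. For them, $X\ge\|\bm g_{S_n}\|^2$ for every $n$.

(a) Suppose first that $\rho_+\le1/4$. Averaging \eqref{eq:Z} gives $\delta z\le\sqrt{32}\,\beta(x+\sigma)$. Insert this in \eqref{eq:B}, and use $4\sqrt{32}\,\beta x\le x^2+128\beta^2$ and $\delta\le\beta$. The result is
\[
x^2\le65\beta^2+12\beta\sigma+2\varepsilon.
\]
From \eqref{eq:C} and $\kappa\le N$, we also have $x/\sqrt N\le\sqrt{2.5}\,\delta+\sqrt{2\varepsilon}$. Averaging \eqref{eq:full} now gives
\[
\rms{\bm g}^2\le10x^2+\frac{8\sigma x}{\sqrt N}+32\rho_-\sigma^2
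\le650\beta^2+133\beta\sigma+32\rho_-\sigma^2+20\varepsilon+12\sigma\sqrt\varepsilon.
\]
Suppose next that $\rho_+>1/4$. Then $\kappa\delta^2\le4\beta^2$, and \eqref{eq:C} gives $x^2\le10\beta^2+2\varepsilon$. Apply \eqref{eq:one}, conditionally on the past, to a device with the smallest ratio. After averaging,
\[
(1-\rho_-)\rms{\bm g}^2\le x^2+2\sigma x+\rho_-\sigma^2
\le10\beta^2+7\beta\sigma+\rho_-\sigma^2+2\varepsilon+3\sigma\sqrt\varepsilon.
\]
In both cases \eqref{eq:D} yields \eqref{eq:main}.

(b) Here $X=\|\bm g\|^2$, so $\rms{\bm g}=x$. Combine \eqref{eq:C} and \eqref{eq:D}.

(c) By \eqref{eq:path}, $(1-\rho_-)\rms{\bm g}^2\le(x+2\omega)^2\le2x^2+8\omega^2$. Again combine \eqref{eq:C} and \eqref{eq:D}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}
Symbols introduced in this appendix are local to it. Write $\delta^2=L^2D^2\rho$, $\zeta=\rho/(1-\rho)$, and $s=(1-\rho)W$, so that $W-s=\zeta s$. The size $W$ is a large number for which $s$ is an integer, and it is fixed before $Q\to\infty$. Protected weights do not enter $F$ and are ignored. Unless stated otherwise, the oracle returns the exact gradient. We give three instances, each responsible for some of the terms of $\Phi$.

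Let $\psi_\ell$ be the odd function whose derivative is $1$ on $[0,\ell]$, decreases linearly to $0$ on $[\ell,2\ell]$, and is $0$ afterwards. Then $|\psi_\ell|\le3\ell/2$, $0\le\psi_\ell'\le1$, and $|\psi_\ell''|\le1/\ell$ almost everywhere. For $R>0$, let $\chi(t)=(1+\cos(\pi t/R))/2$. Then $\chi(0)=1$, $\chi(R)=0$, and $\chi'(0)=\chi'(R)=0$.

\begin{lemma}\label{lem:block}
Let $0\le c_1\le c_2$ and $\ell=R/\sqrt d$. The function $(c_1-c_2\chi(t))\sum_{j=1}^d\psi_\ell(w_j)$ of $(t,w_1,\dots,w_d)$ is bounded. Its gradient is bounded and is Lipschitz with constant $10c_2\sqrt d/R$.
\end{lemma}

\begin{proof}
Boundedness is clear. The gradient is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. Its $ww$ block has norm at most $c_2/\ell$. Its off-diagonal part has norm at most $c_2\pi\sqrt d/(2R)$. Its $tt$ entry is at most $3c_2\pi^2d\ell/(4R^2)$ in absolute value. The sum is $(1+\pi/2+3\pi^2/4)c_2\sqrt d/R\le10c_2\sqrt d/R$.
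\end{proof}

\subsection{Instance I: The Terms $\delta^2/(1-\rho)$ and $\rho\sigma^2/(1-\rho)$}
Split the weights into a set $S$ of size $s$, one weight $t$, and a set $P$ of size $W-s-1$. Let $u=\sum_{j\in S}w_j/\sqrt s$. For a small $\epsilon>0$, put
\[
\delta_\epsilon=\frac L\epsilon\sin(\epsilon D\sqrt\rho),\qquad
a'=\sqrt{(\delta_\epsilon^2+\sigma^2)/s},\qquad a=(1-\epsilon)a',
\]
and
\[
F(\bm w)=\frac L{\epsilon^2}\sin(\epsilon u)\sin(\epsilon w_t)+a\sum_{j\in P}\psi_{a/L}(w_j).
\]
In the orthonormal coordinates $(u,w_t)$, the Hessian of the first term has eigenvalues $L\cos(\epsilon(u+w_t))$ and $-L\cos(\epsilon(u-w_t))$. Hence $F$ is $L$-smooth.

Start with $w_t=D\sqrt\rho$ and all other weights zero. The gradient there is $\delta_\epsilon/\sqrt s$ on $S$, zero on $t$, and $a$ on $P$. At this point, let the oracle return on each $j\in S$ a value in $\{-a',a'\}$ with the correct mean, and the exact value elsewhere. Its variance is $sa'^2-\delta_\epsilon^2=\sigma^2$.

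Every device selects $S$, and its squared pruning error is $\rho D^2$. The pruned model is $\bm0$, where the gradient vanishes on $S$. So the model never moves. As $W\to\infty$ and $\epsilon\to0$, its squared gradient norm satisfies
\begin{equation}\label{eq:I}
\delta_\epsilon^2+(W-s-1)a^2\ \longrightarrow\ \delta^2+\zeta(\delta^2+\sigma^2)=\frac{\delta^2+\rho\sigma^2}{1-\rho}.
\end{equation}
This instance is also valid for $\sigma=0$.

\subsection{Instance II: The Term $\delta\sigma$}
Assume $\delta\le\sigma$, since otherwise Instance~I already gives this term. Let $p=\delta/\sigma$, $R^2=\rho D^2/(2p)$, and $a=LR/10$. Then $a^2=\delta\sigma/200$. By Lemma~\ref{lem:block},
\[
F(\bm w)=a\,(1-\chi(w_2))\,\psi_R(w_1)
\]
is $L$-smooth. Start with $w_2=R$, $w_3=D\sqrt{\rho/2}$, and all other weights zero. The gradient there is $a$ on weight $1$ and zero elsewhere.

Fix a set $B$ of $s-1$ weights other than $1,2,3$. At the initial point, the oracle acts as follows.
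\begin{itemize}
\item With probability $p$, it returns $a/p$ on weight $1$ and fair random values $\pm\sigma/\sqrt{2s}$ on $B$.
\item Otherwise, it returns fair random values $\pm\sigma/\sqrt{2s}$ on $B\cup\{2\}$.
\end{itemize}
All other entries are zero. The oracle is unbiased, and its variance is at most $a^2/p+\sigma^2/2\le\sigma^2$.

The mask is $B\cup\{1\}$ in the first case and $B\cup\{2\}$ in the second. The expected squared pruning error is $pR^2+\rho D^2/2=\rho D^2$. Weight $3$ is always pruned, so local training sees exact gradients. In the first case $w_2$ is pruned and the whole gradient vanishes. In the second case the gradient is supported on weight $1$, which is outside the mask. So the model never moves, and its squared gradient norm is $\delta\sigma/200$.

\subsection{Instance III: The Terms That Grow with $N$}
\begin{lemma}\label{lem:cycle}
Let $c_0=1/250000$. Suppose that $A>0$ and $u\in(0,1]$ satisfy
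\begin{equation}\label{eq:Au}
A(1-u)<\sigma^2,\qquad Au\max\{1,u/\zeta\}\le c_0N\delta^2.
\end{equation}
Then the conclusion of Theorem~\ref{th:lower} holds with $A(u+\zeta)/2$ in place of $c\,\Phi$.
\end{lemma}

\begin{proof}
\emph{The loss.} Put
\[
h=\lceil N\max\{1,u/\zeta\}\rceil,\qquad M=h+N-1,\qquad b=\frac{8M}N,\qquad
d=\Big\lfloor\frac{u(s-M)}h\Big\rfloor,
\]
and let $a^2=A/s$, $R^2=\rho D^2/4$, and $\ell=R/\sqrt d$. Split the weights into
\begin{itemize}
\item $M$ \emph{cells} $C_1,\dots,C_M$ of $d$ weights each;
\item $M+1$ single weights $t_0,\dots,t_M$, called \emph{switches};
\item a set $B$ of $s-M-hd$ weights, which will always be kept;
\item a set $P$ of $W-s-(N-1)d-1$ weights, which will always be pruned.
\end{itemize}
These sizes sum to $W$. They are nonnegative for large $W$, because $(N-1)d\le(1-1/N)(W-s)$. Define
\[
F(\bm w)=a\sum_{i=1}^M\big(1-(1+b)\chi(w_{t_i})\big)\sum_{j\in C_i}\psi_\ell(w_j)
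+a\sum_{j\in P}\psi_\ell(w_j).
\]
In the linear range of $\psi_\ell$, the gradient on cell $i$ is $a$ when $w_{t_i}=R$, and it is $-ab$ when switch $t_i$ is pruned.

We have $1+b\le17h/N$, $a^2d\le Au/h$, and $h\le2N\max\{1,u/\zeta\}$. By \eqref{eq:Au},
\[
a^2(1+b)^2d\le578\,c_0\delta^2\le\delta^2/400=(LR/10)^2.
\]
The terms of $F$ involve disjoint sets of weights. Lemma~\ref{lem:block} and $a/\ell\le L$ therefore show that $F$ is $L$-smooth. Start with all switches equal to $R$ and all other weights zero.

\emph{The oracle.} Consider a point at which all switches equal $R$ and all cell weights lie in $[-\ell,\ell]$. The gradient is $a$ on the cells, zero on $B$ and on the switches, and in $[0,a]$ on $P$. Call the $N$ cells with the smallest sums of weights the \emph{candidates}, with ties resolved by index. The oracle picks a candidate $i$ uniformly at random and forms a set $S$ consisting of
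\begin{itemize}
\item the set $B$, the $h-1$ cells that are not candidates, and the cell $C_i$;
\item all switches but one, namely all but $t_i$ if the sum over $C_i$ is negative, and all but $t_0$ otherwise.
\end{itemize}
Thus $|S|=s$. For a fixed $a'>a$, the oracle returns on each $j\in S$ a value in $\{-a',a'\}$ with mean $\partial_jF$. It returns $\partial_jF$ outside $S$. It is unbiased given $S$, and the rule \eqref{eq:rule} selects exactly $S$. Its variance is $sa'^2-hda^2$. Since $(s-hd)a^2\to A(1-u)<\sigma^2$ as $W\to\infty$, the variance is at most $\sigma^2$ for large $W$ and $a'$ close to $a$. The oracle is bounded and does not depend on $\eta$ or $Q$.

\emph{One edge round.} Let $\ell_0=\ell/(2N)$, and take $Q$ so large that $\eta Tab\le\ell_0$. Call a model \emph{regular} if all switches equal $R$, the weights in $B\cup P$ are zero, and the weights of each cell $i$ share a value $\eta Ta\,v_i\in[-\ell_0,\ell_0]$. We call $v_i$ the \emph{height} of cell $i$.

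Suppose the edge model is regular. Each device prunes one switch, so its local steps use exact gradients. The kept switches do not move, because $\chi'(R)=0$, and neither does $B$. Cell weights move by at most $\eta Tab\le\ell_0$, so they remain in $[-\ell,\ell]$. All devices that keep a given cell move it by the same amount. Hence \eqref{eq:agg} changes only the heights, as follows.
\begin{itemize}
\item A cell that is not a candidate goes down by $1$.
\item A candidate picked by at least one device goes up by $b$ if $v_i<0$, and down by $1$ otherwise.
\item A candidate picked by no device stays where it is.
\end{itemize}
Each candidate is picked with probability $1-(1-1/N)^N\ge1/2$. Cloud aggregation averages the heights. In particular, no height exceeds $b$ as long as the preceding models are regular.

\emph{The model stays regular.} We use an exponential drift argument in the manner of \cite{hajek}. Let $V=\sum_ie^{-v_i/b}$ and $f=N/M=8/b\le1$. Let $V_c$ be the part of $V$ due to the candidates. They are the $N$ lowest cells, so $V_c\ge fV$.

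The term of a candidate with $v_i<0$ is multiplied in expectation by at most $(1+e^{-1})/2\le0.7$. The new term of a candidate with $v_i\ge0$ is at most $2$. Every other term is multiplied by $e^{1/b}\le1+f/4$. Given a regular edge model, the value $V^+$ after the round thus satisfies
\begin{equation}\label{eq:drift}
\Ex V^+\le0.7V_c+(1+f/4)(V-V_c)+2N\le(1-f/20)V+2N.
\end{equation}
Let $\mathcal R_r$ be the event that $\bm w_k^{r'}$ is regular for all $k$ and all $r'\le r$. Initially $V=M$, and the right-hand side of \eqref{eq:drift} has the fixed point $40M$. As $V$ is convex, its value after cloud aggregation is at most its mean over the edge servers. Induction on $r$ gives
\[
\Ex\big[V(\bm w_k^{r+1})\one_{\mathcal R_r}\big]\le40M\qquad\text{for all }k,r.
\]
On $\mathcal R_r$, the model $\bm w_k^{r+1}$ can fail to be regular only if some height is below $-\ell_0/(\eta Ta)$. Markov's inequality and a union bound give
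\begin{equation}\label{eq:escape}
\Pr(\text{some model is not regular})\le40MKQE\exp\Big(-\frac{\ell_0}{\eta Tab}\Big).
\end{equation}
Since $\eta\log Q\to0$, this tends to zero faster than any power of $Q$.

\emph{Conclusion.} At a regular model, the squared pruning error is at most $R^2+(N-1)d\ell_0^2\le\rho D^2/2$. On every trajectory the models have norm $O(Q)$, because the oracle is bounded. By \eqref{eq:escape}, Assumption~\ref{as:prune} holds for all large $Q$. At a regular model,
\[
\|\nabla F\|^2=a^2(Md+|P|)=a^2(hd+W-s-1).
\]
This tends to $A(u+\zeta)$ as $W\to\infty$. Fix $W$ so that it is at least $A(u+\zeta)/2$, and apply \eqref{eq:escape} once more.
\end{proof}

\subsection{Combining the Instances}
Say that a quantity is \emph{attained} if the conclusion of the theorem holds with an absolute multiple of it in place of $c\,\Phi$. Since $\beta\le\delta+\delta\sqrt{N\rho}$,
\begin{equation}\label{eq:split}
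\Phi\le\frac{\delta^2+\rho\sigma^2}{1-\rho}+\frac{N\rho\delta^2}{1-\rho}
+\frac{\delta\sigma}{1-\rho}+\frac{\sqrt{N\rho}\,\delta\sigma}{1-\rho}.
\end{equation}
Instance~I attains the first term. Lemma~\ref{lem:cycle} with $u=1$ and $A=c_0N\delta^2\min\{1,\zeta\}\ge c_0N\rho\delta^2$ attains the second.

If $\rho\ge1/2$, then $\beta\sigma\le\beta^2+\rho\sigma^2$. So $\Phi$ is at most twice the sum of the first two terms, and we take the better of the two instances.

If $\rho<1/2$, then $1/(1-\rho)<2$, and Instance~II attains the third term. For the fourth, put $u=\sqrt{c_0N\zeta}\,\delta/\sigma$. Since $\zeta\ge\rho$, it suffices to attain $u\sigma^2$. There are three cases.
\begin{itemize}
\item If $u<\zeta$, then $u\sigma^2\le\zeta\sigma^2$, which is at most the first term.
\item If $u>1$, then $u\sigma^2\le u^2\sigma^2=c_0N\zeta\delta^2$, which is at most the second term.
\item If $\zeta\le u\le1$, then $u$ and $A=\sigma^2$ satisfy \eqref{eq:Au}, and Lemma~\ref{lem:cycle} attains $u\sigma^2$.
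\end{itemize}
The instance for the largest term of \eqref{eq:split} proves the theorem. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:fix}}\label{app:fix}
We return to the notation of Appendix~\ref{app:upper}. Algorithm~2 satisfies the conditions of Lemma~\ref{lem:descent} with $\gamma=N$ and $\kappa=1$. Here $X=Z=\frac1N\sum_n\|\bm g_{S_n}\|^2$ and $\theta=Q^{-1/2}$. The quantities $\lambda$, $s$, $\varepsilon_0$, and $\varepsilon$ are all $O(Q^{-1/2})$.

By \eqref{eq:C}, $x=O(1)$. Then \eqref{eq:A} gives $x(x-\delta)\le O(Q^{-1/2})$. With \eqref{eq:h} and \eqref{eq:edge}, we obtain
\begin{equation}\label{eq:x}
x\le\delta+O(Q^{-1/4}),\qquad
\rms{\bm h}\le2.04\,\delta+O(Q^{-1/4}),\qquad
L\,\rms{\bm w_k^r-\bm w_G^q}=O(Q^{-1/2}).
\end{equation}

\emph{The error of the averaged score.} Write $\bm g_k^r=\nabla F(\bm w_k^r)$, $r_i=\max\{r-i,0\}$, and $\alpha_i=\alpha(1-\alpha)^i$. For each device, \eqref{eq:ema} gives $\bm u^r=\sum_{i\ge0}\alpha_i\bm y^{r_i}$. Hence
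\begin{equation}\label{eq:u}
\bm u^r-\bm g_k^r=\sum_{i\ge0}\alpha_i(\bm y^{r_i}-\bm g_k^{r_i})
+\sum_{i\ge0}\alpha_i(\bm g_k^{r_i}-\bm g_k^r).
\end{equation}
In the first sum, the noise terms of different rounds are uncorrelated, and round $0$ has total coefficient $(1-\alpha)^r$. Its second moment is therefore at most $\sigma^2(\alpha+(1-\alpha)^{2r})$. The mean over $r$ is at most $\sigma^2(\alpha+1/(\alpha QE))=O(Q^{-1/2})$.

For the second sum, let $\bar{\bm w}^r=\frac1K\sum_k\bm w_k^r$. A mean minimizes the mean squared distance, so \eqref{eq:x} gives $L\,\rms{\bm w_k^r-\bar{\bm w}^r}=O(Q^{-1/2})$. The same bound holds with $r_i$ in place of $r$, uniformly in $i$, because the difference vanishes in round $0$. Cloud aggregation does not change $\bar{\bm w}$, so every increment of $\bar{\bm w}$ is the mean over $k$ of $-\eta T(\bm h+\bm\nu)$. The difference $\bar{\bm w}^r-\bar{\bm w}^{r_i}$ contains at most $i$ increments, and each increment occurs for at most $i$ values of $r$. Consequently,
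\[
\rms{\bm g_k^{r_i}-\bm g_k^r}\le\theta\big(i\,\rms{\bm h}+\sqrt i\,v\big)+O(Q^{-1/2}).
\]
Now $\sum_i\alpha_ii\le1/\alpha$, $\sum_i\alpha_i\sqrt i\le1/\sqrt\alpha$, and $\theta/\alpha=\vartheta$. For every device index, \eqref{eq:u} yields
\begin{equation}\label{eq:score}
\rms{\bm u-\bm g}\le\vartheta\,\rms{\bm h}+O(Q^{-1/4})\le2.04\,\vartheta\delta+O(Q^{-1/4}).
\end{equation}

\emph{The upper bound.} Apply \eqref{eq:path} to each device with $\bm u$ in place of $\bm y$, and take the root mean square over $n$, $k$, $r$, and the randomness. In every round, $\frac1N\sum_n(1-\rho_{k,n}^r)\ge1-\rho_+$. By \eqref{eq:x} and \eqref{eq:score},
\[
\sqrt{1-\rho_+}\,\rms{\bm g}\le x+4.08\,\vartheta\delta+O(Q^{-1/4})
\le(1+5\vartheta)\delta+O(Q^{-1/4}).
\]
The last estimate in \eqref{eq:x} gives $\sqrt\G\le\rms{\bm g}+O(Q^{-1/2})$, which proves \eqref{eq:fix}.

\emph{The lower bound.} Take Instance~I of Appendix~\ref{app:lower} with zero noise, which satisfies Assumption~\ref{as:noise} for every $\sigma$. While the model is at its initial point, every averaged score equals the gradient there. Every device then selects $S$ and returns a zero update. By induction, Algorithm~2 never moves. By \eqref{eq:I}, the squared gradient norm can be made arbitrarily close to $L^2D^2\rho/(1-\rho)$. \hfill$\blacksquare$

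\end{document}
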